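\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{Sponsored Questions and Why Advertisers May Prefer Not to Know}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A conversational platform can ask its user a clarifying question before it sells an ad slot, and can let advertisers bid on which question is asked. Bhawalkar, Psomas and Wang proved that using one VCG auction for the question and another for the slot has unbounded Price of Anarchy. The loss occurs even at the equilibrium in which advertisers bid their true utility for each question and their true value for the slot.

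We give a simpler proof of this theorem. In our instance, every advertiser weakly prefers an uninformative question and gets it for free. Both the inefficiency and the equilibrium property then follow from two second-price auctions, with top values $(m,m)$ and $(2,1)$. The same idea covers first-price and all-pay auctions for the question. We also show that, with $n\ge2$ advertisers who all bid truthfully in the above sense, the worst-case welfare ratio is exactly $n/2$.
\end{abstract}

\section{Introduction}

A user tells an AI assistant that she wants to take up a musical instrument. If the assistant asks which one, it can follow up with a far more relevant ad. Since advertisers care about the answer, it is tempting to let them choose the question in an auction, and to keep the usual ad auction for afterwards.

Bhawalkar, Psomas and Wang~\cite{BPW25} formalized this \emph{modular} design and showed that it can go badly wrong. Their main theorem says that, with VCG in both stages, the natural equilibrium can achieve an arbitrarily small fraction of the optimal welfare. The cause is that advertisers value a question by the profit it leaves them, and an answer that raises welfare may also raise prices. In their proof, one advertiser favors the bad question and outbids all the others, who favor the good one. Is such a contest needed? We show that it is not, and that most of the proof disappears with it.

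\subsection{Our contributions}

We reprove the theorem on an instance in which the advertisers \emph{agree} on the bad question.

\begin{example}[Music shops]
The user wants one of $100$ equally likely instruments. Each instrument is sold by two specialist shops, which value the ad slot at \$100 if she wants their instrument and at \$0 otherwise. A general store values the slot at \$2 in any case.

If the platform learns the instrument, the two relevant shops push the price to \$100. Welfare is \$100 and no advertiser profits. If the platform learns nothing, the slot is worth \$1 to each specialist, and the general store buys it at that price. Welfare is \$2 and the general store keeps \$1. So no advertiser would pay to learn the instrument, and one would pay to leave it unknown.
\end{example}

With $m$ in place of $100$, this is the whole construction. For comparison, the proof in~\cite{BPW25} gives each state a primary and a secondary advertiser whose values differ by $\delta$. It arranges them in a cycle, rewires one position to break the symmetry, computes the prior values of the three resulting kinds of advertiser, and tunes $\delta$ so that the bad question collects the larger total bid. That these bids form an equilibrium is a separate theorem. Our instance has just one nonzero bid on a question, so nothing needs tuning. It also needs no equilibrium theorem, because an advertiser who gets a favorite question for free has no reason to change its bids on the questions.

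Altogether, we provide:
\begin{itemize}
    \item A short, self-contained proof of the full statement of~\cite[Theorem 4.4]{BPW25}, under any tie-breaking rule (Theorem~\ref{thm:main}).
    \item A proof by the same idea for first-price and all-pay question auctions~\cite[Theorem 4.5]{BPW25}, also under any tie-breaking rule (Theorem~\ref{thm:robust}).
    \item The exact worst-case ratio, $n/2$, for truthful bidding by $n\ge 2$ advertisers (Proposition~\ref{prop:tight}). Hence no construction with a bounded number of advertisers can prove the theorem.
\end{itemize}

\subsection{Related Work}

The model and the two unboundedness theorems are due to Bhawalkar et al.~\cite{BPW25}, whose proofs are the only earlier ones we know of. We keep two ingredients of their construction: the choice between revealing a uniform state and revealing nothing, and the use of two rivals per state to make revelation unprofitable. Our change is to make the rivals identical, so that they compete away all profit as in Bertrand competition, and to add one advertiser who does not care about the state.

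There is a large literature on public disclosure before a second-price auction. Emek et al.~\cite{EFG12} illustrate revenue-maximizing signaling with $m$ bidders, each interested in one of $m$ equally likely goods. Our specialists are two copies of those bidders. Board~\cite{Boa09} and Hummel and McAfee~\cite{HM16} study how the revenue effect of disclosure depends on the number of bidders. The proof of Proposition~\ref{prop:tight} extends an observation familiar from that setting: with two bidders, expected welfare plus expected revenue does not depend on what is disclosed. Paes Leme, Syrgkanis and Tardos~\cite{PST12} showed earlier, for sequential auctions of several items, that bidding to influence later prices can cause unbounded inefficiency.

\section{Preliminaries}

We use the model of~\cite{BPW25}. One ad slot, the \emph{item}, is sold to one of $n\ge2$ advertisers. An unobserved state $\theta$ is drawn from a public prior on a finite set. Advertiser $i$ has a base value $v_i\ge0$ and public conversion rates $\alpha_i(\theta)\ge0$. Its value for the item is $v_i\alpha_i(\theta)$, and its utility is the value it receives minus its payments.

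Before the sale, the platform asks one of finitely many questions. Question $\ell$ produces a public signal $\sigma$, whose distribution given $\theta$ is known. Let $\alpha_i(\ell,\sigma)$ be the posterior mean of $\alpha_i(\theta)$, and let $x_i(\ell,\sigma)=v_i\alpha_i(\ell,\sigma)$ be the \emph{effective value} of $i$. \emph{Welfare} is the expected value of the item to its recipient. The optimal welfare is therefore $\max_\ell W(\ell)$, where
\[
W(\ell):=E_\sigma\big[\max_i x_i(\ell,\sigma)\big].
\]

\section{Modular Mechanisms: A Unanimous Choice of the Wrong Question}

\subsection{The Mechanism: VCG per Stage}

A strategy of advertiser $i$ consists of a bid $b^Q_{i,\ell}\ge0$ on each question and a bid $b^A_i(\ell,\sigma)\ge0$ on the item for each question and signal. Strategies are chosen simultaneously, and the platform then runs two auctions.
\begin{enumerate}[leftmargin=*]
    \item It asks a question $\hat\ell$ of largest total bid, and charges each $i$ the VCG payment
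    \[
    \max_\ell\sum_{j\ne i}b^Q_{j,\ell}-\sum_{j\ne i}b^Q_{j,\hat\ell}\ \ge\ 0.
    \]
    \item Given the signal $\sigma$, an advertiser with the largest product $b^A_i(\hat\ell,\sigma)\,\alpha_i(\hat\ell,\sigma)$ wins the item and pays the second largest such product.
\end{enumerate}
The \emph{Price of Anarchy} is the supremum, over instances and their Nash equilibria, of optimal welfare divided by equilibrium welfare.

Suppose that everyone other than $i$ bids their base value in stage 2. Then $i$ either loses the item or wins it at price $\max_{j\ne i}x_j(\ell,\sigma)$. Whatever it bids, its expected stage 2 utility under question $\ell$ is thus at most
\begin{equation}\label{eq:R}
R_i(\ell):=E_\sigma\Big[\max\big\{0,\ x_i(\ell,\sigma)-\max_{j\ne i}x_j(\ell,\sigma)\big\}\Big],
\end{equation}
and bidding $v_i$ attains this bound. This is the usual second-price argument~\cite{Vic61}.

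In the \emph{truthful profile}, every advertiser bids $b^Q_{i,\ell}=R_i(\ell)$ and $b^A_i(\ell,\sigma)=v_i$. This is the profile shown in~\cite[Theorem 4.2]{BPW25} to be an equilibrium of every instance. We do not use that result.

\subsection{Results}

We start with the main theorem, which~\cite{BPW25} states for $c\ge10$.

\begin{theorem}[Unbounded Price of Anarchy~\cite{BPW25}]\label{thm:main}
For every $c\ge1$ there is an instance in which, however ties are broken, the truthful profile is a pure Nash equilibrium of VCG per stage, and the optimal welfare is at least $c$ times the welfare of this equilibrium. In particular, the Price of Anarchy is unbounded.
\end{theorem}

\begin{proof}
Take an integer $m\ge2c$, and let the state be uniform on $\{1,\dots,m\}$. Question 1 reveals the state, and question 2 reveals nothing. Each state has two \emph{specialists}, with base value $m$ and conversion rate $1$ in that state and $0$ elsewhere. There is also one \emph{generalist}, with base value $2$ and conversion rate $1$ everywhere.

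\paragraph{Welfare.} In the truthful profile, stage 2 runs as follows for every signal.
\begin{center}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{Effective values} & & \\
Question & Specialists & Generalist & Winner's value & Price\\ \hline
1 & two have $m$, the rest $0$ & $2$ & $m$ & $m$\\
2 & all have $1$ & $2$ & $2$ & $1$
\end{tabular}
\end{center}
So all the $R_i(\ell)$ are zero, except that the generalist has $R_i(2)=1$. Question 2 is therefore asked. Welfare is $2$, while the optimum is $m\ge 2c$.

\paragraph{Equilibrium.} Nobody bids on question 1, so all stage 1 payments are zero, and each advertiser $i$ has utility $R_i(2)=\max_\ell R_i(\ell)$. No deviation, in either or both stages, gives more: by~\eqref{eq:R} it earns at most $\max_\ell R_i(\ell)$ in stage 2, and stage 1 payments are nonnegative.
\end{proof}

The equilibrium argument hardly uses the form of the VCG payment. Bhawalkar et al.\ consider two other stage 1 payment rules, still selecting a question of largest total bid. Under \emph{first-price}, only the highest bidder on the selected question pays, and it pays that bid. Under \emph{all-pay}, each advertiser pays its bid on the selected question.

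\begin{theorem}[Other payment rules~\cite{BPW25}]\label{thm:robust}
With first-price or all-pay payments in stage 1, the Price of Anarchy is unbounded, however ties are broken.
\end{theorem}

The proof in~\cite{BPW25} is written out for ties broken toward the uninformative question. In that case there is nothing left to do. In our instance, let everyone bid zero in stage 1 and their base value in stage 2. Question 2 is again asked for free, so this is an equilibrium by the same argument, with welfare ratio $m/2$. Appendix~\ref{app:missing} handles arbitrary tie-breaking by using a second generalist.

Finally, one might hope for an even smaller example, with a fixed number of advertisers. The next proposition, also proved in Appendix~\ref{app:missing}, rules this out. It concerns only the truthful profile, and does not bound the loss at other equilibria.

\begin{proposition}\label{prop:tight}
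Fix $n\ge2$. Over instances with $n$ advertisers and positive optimal welfare, the supremum of the optimal welfare divided by the welfare of the truthful profile is $n/2$.
\end{proposition}

\section{Conclusion}

The inefficiency of VCG per stage needs no disagreement among advertisers. When identical specialists compete, all the value created by a good question goes to the platform, and a single advertiser with a small stake in ignorance decides the outcome. A modular design that keeps the second-price ad auction and aims at high welfare must therefore sometimes ask a question that no advertiser strictly prefers. It would be interesting to know how little information about stage 2 the question auction needs in order to do this well.

\appendix

\section{Missing proofs}\label{app:missing}

Neither proof below is needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:robust} for arbitrary tie-breaking]
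Let $m\ge2$, and let the state $(t,y_1,y_2)$ be uniform on $\{1,\dots,m\}\times\{0,1\}^2$. Each value of $t$ has two specialists, as before. For $j=1,2$, generalist $g_j$ has base value $2$ and conversion rate $y_j$. Question 0 reveals the whole state, and question $j\in\{1,2\}$ reveals only $y_j$.

\paragraph{Welfare.} Under question 0 the two largest effective values are both $m$. Under question $j\in\{1,2\}$, the effective value of $g_j$ is $0$ or $2$ with equal probability, and all other effective values are $1$. Hence $W(0)=m$ and $W(1)=W(2)=3/2$, and the only nonzero $R_i(\ell)$ are $R_{g_1}(1)=R_{g_2}(2)=1/2$. The truthful profile therefore selects question 1 or 2, and its welfare ratio is $2m/3$.

\paragraph{Equilibrium.} If question $j$ is selected, then under either rule $g_j$ pays $1/2$ in stage 1 and the others pay nothing. So every advertiser has expected utility zero. By~\eqref{eq:R}, a deviator can have positive stage 2 utility only if it is some $g_j$ and question $j$ is selected, and it then expects at most $1/2$. But for question $j$ to be selected, $g_j$ must bid at least $1/2$ on it, since nobody else bids on it and the other generalist bids $1/2$ elsewhere. Under either rule, $g_j$ pays this bid. No deviation is profitable, and letting $m\to\infty$ proves the theorem.
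\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $P(\ell)$ be the expected second largest effective value under question $\ell$. By~\eqref{eq:R}, the total truthful bid on $\ell$ is $W(\ell)-P(\ell)$. Posterior means average to the prior mean, so $T:=E_\sigma[\sum_i x_i(\ell,\sigma)]$ is the same for every $\ell$. Also, for every $\ell$,
\[
W(\ell)+P(\ell)\ \le\ T\ \le\ W(\ell)+(n-1)P(\ell).
\]
Let $\ell^*$ be an optimal question and $\hat\ell$ a question of largest total bid. Then
\begin{align*}
W(\ell^*)+P(\ell^*)&\le W(\hat\ell)+(n-1)P(\hat\ell),\\
W(\ell^*)-P(\ell^*)&\le W(\hat\ell)-P(\hat\ell).
\end{align*}
Adding gives $2W(\ell^*)\le 2W(\hat\ell)+(n-2)P(\hat\ell)\le nW(\hat\ell)$, which is the upper bound.

The lower bound is trivial for $n=2$. For $n\ge3$ we use the cyclic pattern of~\cite{BPW25}, with equal rivals. The state is uniform on the integers modulo $n$, question 1 reveals it, and question 2 reveals nothing. All base values are $1$. Advertiser $i$ has conversion rate $1$ in states $i$ and $i+1$. In the other states its rate is $0$ if $i\ne1$, and $\varepsilon\in(0,1)$ if $i=1$. Then
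\[
W(1)=P(1)=1,\qquad W(2)=\frac{2+(n-2)\varepsilon}{n}>\frac2n=P(2).
\]
So question 2 is selected, and the ratio $W(1)/W(2)$ tends to $n/2$ as $\varepsilon\to0$.
\end{proof}

\end{document}
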